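# One Manifold Is Enough: Generalization of Graph Neural Networks to Unseen Manifolds and Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory studies how a graph neural network (GNN) trained on a sample of a manifold generalizes to that manifold or to small deformations of it. We ask what such training determines on an unrelated manifold or graph. For real-analytic activations such as tanh, it determines the network's behavior everywhere. Take any closed manifold, even a circle, a short enough diffusion step, and one random signal. With high probability, the largest disagreement between two networks of a compact class, over all nodes of all graphs and all bounded inputs, is at most a constant times their mean disagreement on that signal. The constant depends on the manifold only through its dimension. As a result, well-specified least squares on one graph with $N$ nodes has error $O(N^{-1/2})$ uniformly over all graphs. We also prove a version for graph-level labels. ReLU networks behave in the opposite way: agreement on one manifold forces agreement on another exactly when the second is a quotient of the first.

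## 1 Introduction

The parameters of a GNN do not refer to a particular graph, so a network fitted on one point cloud can be run on a different shape or on a social network. Whether its predictions can then be trusted is a question of generalization outside the training distribution.

Wang, Cerviño and Ribeiro (2024a) study generalization by comparing a GNN on sampled points with a manifold neural network (MNN) on the underlying manifold. Their node-level problem has one manifold and one input signal. Their graph-level problem has a fixed list of manifolds. In both, the unseen data lie on manifolds that were seen in training.

We ask what training in this setting says about the manifolds that were *not* seen. There is reason to expect little. A circle has no curvature or branching, and its spectrum misses almost every frequency. A deep network might contain a component that is silent on the circle and active elsewhere. We show that whether such components exist depends on the activation. Our contributions are as follows.

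1. For analytic activations, the error on one signal on one manifold bounds the worst-case error on all graphs and manifolds. The bound is linear and has no term measuring the distance between training and test domains (Theorems 1 and 3).
2. Least squares on a single sampled graph achieves the optimal rate $N^{-1/2}$ in this worst-case error (Theorem 2).
3. Graph-level outputs on one manifold control graph-level outputs on all undirected graphs (Theorem 4).
4. For ReLU, we characterize the manifolds to which agreement transfers (Theorem 5).

## 2 Related works

### 2.1 Generalization of GNNs across graphs

Transferability bounds compare graphs that approximate a common limit (Ruiz et al., 2020; Levie et al., 2021). Keriven and Viegas (2026) analyze learning from one large graph when the test graphs come from the same random model. The closest work to ours is Wang et al. (2024b), where the test manifold is a perturbation of the training manifold and the bound grows with the mismatch. Yehudai et al. (2021) show that GNNs can fail on local structures absent from training. Nerem et al. (2025) and Wittig et al. (2026) prove extrapolation for algorithmic tasks from suitably chosen training graphs. Here the training manifold is arbitrary and unrelated to the test domain. In exchange, we need an analytic activation and a network in the class that fits both tasks.

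### 2.2 Analytic networks and tree expansions

Analyticity is a classical route to identifiability (Fefferman, 1994; Sontag, 2002). Kalavasis et al. (2024) prove multiplicative transfer inequalities for polynomials under a change of input distribution. In our problem the operator inside the network changes as well.

We borrow four ideas. The description of message passing by an algebra of tree functions follows Grebík and Rocha (2022) and Böker et al. (2023). Encoding a tree by a Brownian covariance is standard in phylogenetics (Felsenstein, 1973). The ideal generated by Taylor coefficients is Bautin's device (see Françoise and Yomdin, 1997). Normalizing differences of models by resolution of singularities comes from singular learning theory (Watanabe, 2009). What connects them here is that heat diffusion on a single manifold separates all tree functions.

## 3 Preliminaries

### 3.1 Graph neural networks

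**Setup.** A *domain* is a measurable space with a Markov kernel $S$, acting on bounded functions. Examples are a weighted graph with Laplacian $\mathbf L$ and $S=e^{-t\mathbf L}$, and a directed graph with mean aggregation.

**Networks.** A network with $L$ layers and $K$ taps computes
$$u_l^a=\sigma\Big(\beta_l^a+\sum_b\sum_{k=0}^{K-1}h_{l,k}^{ab}\,S^ku_{l-1}^b\Big),\qquad l=1,\dots,L. \tag{1}$$
It has one input channel $u$ and one output channel $\Phi(\mathbf H,S,u)$. The vector $\mathbf H\in\mathbb R^p$ collects the taps and the biases, which may be fixed at zero.

### 3.2 Manifold neural networks

**Setup.** Let $\mathcal M$ be a smooth, closed, connected, oriented submanifold of Euclidean space, of dimension $d\ge1$. Let $\mu$ be a probability measure on it with smooth positive density $\rho$. The operator
$$\mathcal L=-\tfrac1{2\rho}\operatorname{div}(\rho^2\nabla\,\cdot\,)$$
has eigenvalues $\lambda_i$ and orthonormal eigenfunctions $\phi_i$ in $L^2(\mu)$. A signal is *$\lambda$-bandlimited* if it lies in the span of the $\phi_i$ with $\lambda_i\le\lambda$.

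**Networks.** An MNN is (1) with $S=P_t:=e^{-t\mathcal L}$. We write $k_t$ for the kernel of $P_t$ with respect to $\mu$. Wang et al. (2024a) take $t=1$. Dilating $\mathcal M$ by $r$ multiplies $\mathcal L$ by $r^{-d-2}$, so a short step is the same as a large manifold with unit step.

**Sampled graphs.** Draw $x_1,\dots,x_N$ independently from $\mu$. Join points with $\|x_i-x_j\|^2\le\epsilon$ by an edge of weight $(d+2)/(N\alpha_d\epsilon^{d/2+1})$, where $\alpha_d$ is the volume of the unit ball. With $\mathbf L_N$ the graph Laplacian, put $S_N=e^{-t\mathbf L_N}$, so that graph and manifold filters have the same frequency response. We assume that $\epsilon\to0$ and $N\epsilon^{d/2+1}/\log N\to\infty$.

## 4 Generalization analysis beyond the training manifold

**Assumption 1.** The architecture is fixed, $\sigma$ is real analytic on $\mathbb R$, and the parameter set $\mathcal H\subset\mathbb R^p$ is compact.

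This covers tanh, sigmoid, softplus, GELU and SiLU. Fix $R\ge1$ and define the worst-case disagreement
$$D(\mathbf H,\mathbf H')=\sup_{S,\ |u|\le R,\ x}\big|\Phi(\mathbf H,S,u)(x)-\Phi(\mathbf H',S,u)(x)\big|,$$
where $S$ ranges over all domains.

**Definition 1.** A continuous signal $f$ on $\mathcal M$ with $|f|\le R$ is *$C$-determining* at step $t$ if, for all $\mathbf H,\mathbf H'\in\mathcal H$,
$$D(\mathbf H,\mathbf H')\le C\int_{\mathcal M}\big|\Phi(\mathbf H,P_t,f)-\Phi(\mathbf H',P_t,f)\big|\,d\mu. \tag{2}$$

We say that two networks *agree on* a manifold if their outputs coincide for every bandlimited input bounded by $R$.

### 4.1 Node-level prediction

Our training signal is smoothed white noise, mapped into $(-1,1)$. With independent standard Gaussians $\gamma_i$, set
$$\zeta_t(x)=k_t(x,x)^{-1/2}\sum_i\gamma_ie^{-t\lambda_i/2}\phi_i(x),\qquad f_t=\tanh\zeta_t.$$

**Theorem 1.** Under Assumption 1 there is a constant $C$, depending only on the network class, $R$ and $d$, such that for every $d$-dimensional $(\mathcal M,\rho)$,
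$$\lim_{t\to0}\ \mathbb P\big(f_t\text{ is $C$-determining at step }t\big)=1.$$
With probability tending to one, all sufficiently high bandlimited truncations of $f_t$ are $C$-determining as well.

*Proof.* See Appendix D.

The parameters need not be identifiable, and (2) holds even near networks with redundant or inactive neurons.

To read (2) as a risk bound, let $R_{\mathcal M}$ be the mean absolute error on $(\mathcal M,f)$ against arbitrary integrable labels. Let $R'$ be the mean absolute error of any test task, on any domain, with input bounded by $R$. The triangle inequality gives
$$R'(\mathbf H)\le C\,R_{\mathcal M}(\mathbf H)+\min_{\mathbf H^*\in\mathcal H}\big[R'(\mathbf H^*)+C\,R_{\mathcal M}(\mathbf H^*)\big].$$
The last term is the familiar joint approximation error of domain adaptation (Ben-David et al., 2010). The divergence between domains that usually accompanies it is absent.

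**Theorem 2.** Under Assumption 1, let $f$ be $C$-determining at a fixed step $t$, and let $\mathbf x=(f(x_i))_{i\le N}$.

(a) With probability tending to one as $N\to\infty$, for all $\mathbf H,\mathbf H'\in\mathcal H$,
$$D(\mathbf H,\mathbf H')\le\frac{2C}N\sum_{i=1}^N\big|\Phi(\mathbf H,S_N,\mathbf x)_i-\Phi(\mathbf H',S_N,\mathbf x)_i\big|.$$

(b) Let $y_i=\Phi(\mathbf H^*,S_N,\mathbf x)_i+e_i$, with $\mathbf H^*\in\mathcal H$ and independent $\mathcal N(0,v^2)$ noise. Let $\widehat{\mathbf H}$ minimize the squared error over $\mathcal H$. For $\delta\in(0,1)$ and all large $N$, with probability at least $1-\delta$,
$$D(\widehat{\mathbf H},\mathbf H^*)\le C'v\sqrt{\frac{\log(2/\delta)}N},$$
where $C'$ depends only on $C$, $R$ and the network class.

*Proof.* See Appendix D.

The order in $N$ is optimal when $\mathcal H$ is connected and $D\not\equiv0$. Indeed, for large $N$ some pair has $D=v/\sqrt N$, and their label distributions have Kullback–Leibler divergence at most $1/2$.

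The step need not be short if we allow a weak signal and a constant that depends on the manifold.

**Theorem 3.** For every $(\mathcal M,\rho)$ there is a countable set $T\subset(0,\infty)$ such that the following hold for $t\notin T$.

(a) Two networks of any sizes with analytic activations that agree on $\mathcal M$ have equal outputs on every domain.

(b) Under Assumption 1, let $\lambda$ be large enough. For Lebesgue-almost every $\lambda$-bandlimited $f$ and all sufficiently small $s>0$, the signal $sf$ is $C$-determining for some finite $C$.

*Proof.* See Appendix E.

### 4.2 Graph-level prediction

Now only the average of the output is observed. For a domain with a reversible probability measure $m$, write $\bar\Phi=\int\Phi\,dm$. This includes all manifolds and all undirected graphs with $S=e^{-t\mathbf L}$. Let $\bar D(\mathbf H,\mathbf H')$ be the supremum of $|\bar\Phi(\mathbf H,S,u)-\bar\Phi(\mathbf H',S,u)|$ over such domains and $|u|\le R$.

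**Theorem 4.** For every $(\mathcal M,\rho)$ and all $t$ outside a countable set, the following holds under Assumption 1. There are bandlimited signals $f_1,\dots,f_n$ on $\mathcal M$ and a constant $C$ such that, for all $\mathbf H,\mathbf H'\in\mathcal H$,
$$\bar D(\mathbf H,\mathbf H')\le C\sum_{j=1}^n\big|\bar\Phi(\mathbf H,P_t,f_j)-\bar\Phi(\mathbf H',P_t,f_j)\big|.$$

*Proof.* See Appendix E.

Thus finitely many scores on one shape determine the score that a classifier assigns to every other shape.

### 4.3 ReLU networks

**Theorem 5.** Let $\sigma$ be ReLU, let $t>0$, and let $\mathcal M,\mathcal M'$ be manifolds with operators $\mathcal L,\mathcal L'$ as above. The following are equivalent.

(a) Any two networks (1), of any sizes, that agree on $\mathcal M$ also agree on $\mathcal M'$.

(b) There is a smooth surjection $\pi:\mathcal M\to\mathcal M'$ with $\mathcal L(u\circ\pi)=(\mathcal L'u)\circ\pi$ for all smooth $u$.

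*Proof.* See Appendix F.

Condition (b) says that every task on $\mathcal M'$ already occurs on $\mathcal M$ by pullback. It forces the spectrum of $\mathcal L'$ to lie inside that of $\mathcal L$. ReLU networks therefore have no transfer guarantee of this kind beyond the obvious one, in contrast with Theorem 3(a).

## 5 Examples

**A silent ReLU network.** Put $a=\min_{x,y}k_{2t}(x,y)/k_t(x,y)\in(0,1]$ and
$$\Phi=\operatorname{ReLU}\big((aS-S^2)\operatorname{ReLU}(Su)\big).$$
This network has low-pass filters and no biases, and it vanishes on $\mathcal M$ for every input. On a complete graph with $n$ nodes, choose the weights so that $S=\frac a2I+(1-\frac a2)\mathbf 1\mathbf 1^\top/n$. If $u$ is the indicator of a node, the output at that node tends to $a^3/8$ as $n\to\infty$.

**The cost of long filters.** At a fixed step, the constants must grow quickly with the number of taps. Let $C_K$ be the infimum of the constants $C$ for which some $f$ with $\|f\|_{L^2}=1$ satisfies
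$$\max_{[0,1]}|h|\le C\,\|h(P_t)f\|_{L^2}\qquad\text{for all polynomials $h$ of degree less than }K.$$
The left side is the worst-case $L^2$ gain of $h(e^{-t\mathbf L})$ over undirected graphs.

**Proposition 1.** For fixed $(\mathcal M,\rho,t)$ there are $c,c'>0$ such that $cK^{1+2/d}\le\log C_K\le c'K^3$ for large $K$. With uniform density, round spheres have order $K^3$ and suitable flat tori have order $K^{1+2/d}$.

*Proof.* See Appendix G.

## 6 Conclusion

With an analytic activation, one signal on one manifold controls a network on every graph. With ReLU, even all signals on a manifold control it only on those manifolds that are quotients.

The results have limits. The constants, and the thresholds on $t$, $s$ and $N$, come from compactness and are not explicit. Theorem 2(b) assumes a well-specified model and a global minimizer. We do not know whether the exceptional steps in Theorems 3 and 4 ever occur.

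## Impact Statement

This work is theoretical. Since its constants can be very large, it should not be used to certify a deployed model.

## A Tree expansions

A *tree* is a formal commutative product of factors, each of which is either a symbol $\mathsf x$ or $\mathsf S\tau$ for a previously constructed tree $\tau\ne1$. The empty product is $1$. We picture each $\mathsf S$ as an edge of a rooted tree and each $\mathsf x$ as a mark on a vertex. The *degree* is the number of marks.

Let $\mathcal T$ be the real algebra with the trees as a basis, and extend $\mathsf S$ linearly with $\mathsf S1=1$. Substituting a kernel $S$ and an input $u$ turns $q\in\mathcal T$ into a function $q(S,u)$. For a tree of degree $n$,
$$\tau(S,u)(x)=\mathbb E\prod_{i=1}^nu(Y_i). \tag{3}$$
Here the root is placed at $x$, each child takes an independent $S$-step from its parent, and $Y_i$ is the position of mark $i$.

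Let $\Gamma=e^{\Delta}$ be the heat operator on $\mathbb R^d$.

**Lemma 1.** If $q\in\mathcal T$ and $q(\Gamma,u)(0)=0$ for all continuous $u$ with $|u|<1$, then $q=0$.

*Proof.* By scaling $u$, we may assume that $q$ is homogeneous of degree $n\ge1$. The identity then extends to all bounded continuous $u$, and by polynomiality to complex $u$.

For a tree $\tau$, let $\Sigma_{ij}$ count the edges common to the paths from the root to marks $i$ and $j$. This matrix, up to relabeling, determines $\tau$. Indeed, the indices with $\Sigma_{ii}=0$ are the factors $\mathsf x$. The other indices split into classes under the relation $\Sigma_{ij}\ge1$, one for each factor $\mathsf S\tau'$. Subtracting $1$ from the entries of a class gives the matrix of $\tau'$, and we proceed by induction.

Take $u(z)=\sum_{j\le n}a_je^{\mathrm i\xi_jz_1}$. The first coordinates of the $Y_i$ are Gaussian with covariance $2\Sigma$. By (3), the coefficient of $a_1\cdots a_n$ in $\tau(\Gamma,u)(0)$ is
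$$\sum_{\alpha\in\mathfrak S_n}\exp\Big(-\sum_{i,j}\Sigma_{ij}\,\xi_{\alpha(i)}\xi_{\alpha(j)}\Big). \tag{4}$$
Different trees contribute disjoint sets of quadratic forms. Exponentials of distinct quadratic forms are linearly independent, as one sees on a ray where the forms take distinct values. Hence every coefficient of $q$ is zero. ∎

Let $\mathcal B$ be the completion of $\mathcal T$ in the norm
$$\|q\|=\sup_{S,\ |u|\le R,\ x}|q(S,u)(x)|.$$
It is a separable Banach algebra on which $\mathsf S$ is a contraction. Its elements can be evaluated on every domain and every input bounded by $R$, and the formula for the norm persists.

By the Weierstrass theorem, $\varphi(b)\in\mathcal B$ for every $b\in\mathcal B$ and continuous $\varphi$. If $\sigma$ is analytic, then $|\sigma^{(k)}|\le A^{k+1}k!$ on each compact interval for some $A$. The series $\sigma(b+b')=\sum_k\sigma^{(k)}(b)\,b'^k/k!$ then shows that $\sigma$ acts analytically on $\mathcal B$.

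Run (1) in $\mathcal B$ with input $s\mathsf x$. For $\theta=(\mathbf H,\mathbf H')$, let $F(\theta,s)\in\mathcal B$ be the difference of the two outputs. Then $F$ is analytic on $\mathbb R^{2p}\times\mathbb R$, and
$$\|F(\theta,1)\|=D(\mathbf H,\mathbf H'),\qquad F(\theta,s)(S,u)=F(\theta,1)(S,su)\quad(|s|\le1). \tag{5}$$
At $s=0$ all features are constants. Induction on the layers gives the Taylor expansion at $s=0$,
$$F(\theta,s)=\sum_\tau c_\tau(\theta)\,s^{\deg\tau}\,\tau, \tag{6}$$
with analytic coefficients $c_\tau$. Only trees of height at most $L(K-1)$ occur, so there are finitely many of each degree. If all $c_\tau$ vanish identically, then $F\equiv0$ and the inequalities to be proved are trivial. We exclude this case.

## B The short-time limit

The principal symbol of $\mathcal L$ defines a metric $\tilde g$ on $\mathcal M$. Fix $x$ and a $\tilde g$-orthonormal frame at $x$. Put $\chi_t(z)=\exp_x(\sqrt t\,z)$ and $m_x=(d\mu/d\mathrm{vol}_{\tilde g})(x)$. The standard short-time asymptotics of the heat kernel state that
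$$t^{d/2}m_x\,k_t(\chi_t(z),\chi_t(z'))\to(4\pi)^{-d/2}e^{-|z-z'|^2/4} \tag{7}$$
locally uniformly, and that $k_t\to0$ uniformly away from the diagonal.

Let $\zeta$ be the centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|z-z'|^2/4}$. Define functionals of norm one on $\mathcal B$ by
$$\omega_t(b)=\int b(P_t,f_t)\,d\mu,\qquad\omega(b)=\mathbb E\,b(\Gamma,\tanh\zeta)(0).$$

**Lemma 2.** Let $b\in\mathcal B$.

(a) $\omega_t(b)\to\omega(b)$ in probability as $t\to0$.

(b) If $\omega(|b|)=0$, then $b(\Gamma,u)(0)=0$ for all continuous $u$ with $|u|<1$.

*Proof.* (a) By density it suffices to treat a tree $\tau$. By (7) and Scheffé's lemma, the branching chain in (3), read in the coordinates $\chi_t$, converges in total variation to the Euclidean chain.

The field $\zeta_t$ has covariance $k_t(y,y')/\sqrt{k_t(y,y)k_t(y',y')}$. So (7) also shows that the finite-dimensional distributions of $\zeta_t\circ\chi_t$ converge to those of $\zeta$. Bounded convergence gives $\mathbb E\,\tau(P_t,f_t)(x)\to\omega(\tau)$.

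For $x\ne x'$, the cross-covariances of the two rescaled fields tend to zero. The same argument with two independent chains gives
$$\mathbb E\big[\tau(P_t,f_t)(x)\,\tau(P_t,f_t)(x')\big]\to\omega(\tau)^2.$$
Integrating in $x$ and $x'$ proves convergence in mean square.

(b) The map $g\mapsto b(\Gamma,\tanh g)(0)$ is continuous for locally uniform convergence on $C(\mathbb R^d)$. This holds for trees by (3) and passes to norm limits. The map therefore vanishes on the support of the law of $\zeta$.

That support is the closed span of the translates of the covariance. A compactly supported measure annihilating these translates has zero Fourier transform, so the support is all of $C(\mathbb R^d)$. ∎

## C Normalized differences of networks

We use two published theorems.

- **Noetherianity** (Frisch, 1967). The ring of germs of real-analytic functions along a compact cube is Noetherian.
- **Resolution of singularities** (Hironaka, as stated by Atiyah, 1970). Let $c\not\equiv0$ be real analytic near a point of $\mathbb R^m$. The point has a neighborhood $U$ with a proper analytic map $\psi:\tilde U\to U$ from an $m$-dimensional analytic manifold, which is an isomorphism over $\{c\ne0\}$. Near each point of $\tilde U$, in suitable coordinates centered there, $c\circ\psi$ is a monomial times a nonvanishing analytic function.

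The map $\psi$ is onto, because its image is closed and dense. Write $W=[-1,1]^{2p}$.

**Lemma 3.** Let $F$ be a Banach-valued analytic map on $\mathbb R^{2p}\times\mathbb R$ with an expansion (6), having finitely many terms of each degree and analytic coefficients that are not all zero. There are an integer $n_0$ and finitely many analytic maps $\psi:(-2,2)^{2p}\to\mathbb R^{2p}$, with the sets $\psi(W)$ covering $\mathcal H\times\mathcal H$, such that for each of them
$$F(\psi(w),s)=w^\kappa G(w,s).$$
Here $\kappa$ is a multi-index and $G$ is analytic on $(-2,2)^{2p}\times\mathbb R$. Its expansion $G=\sum_\tau\tilde c_\tau(w)s^{\deg\tau}\tau$ has analytic coefficients satisfying
$$\sum_{\deg\tau\le n_0}\tilde c_\tau(w)^2>0\quad\text{for all }w. \tag{8}$$

*Proof.* Take a closed cube $Q$ with $\mathcal H\times\mathcal H$ in its interior. By Noetherianity, the $c_\tau$ of degree at most some $n_0$ generate the ideal of all $c_\tau$ along $Q$. Put $c=\sum_{\deg\tau\le n_0}c_\tau^2$. Then $|c_\tau|\le C_\tau\sqrt c$ on $Q$ for every $\tau$.

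Resolve $c$ near each point of $\mathcal H\times\mathcal H$, using neighborhoods inside $Q$. Properness and compactness give finitely many rescaled charts with the covering property. Since $c\ge0$, in each chart $c\circ\psi=w^{2\kappa}e(w)$ with $e>0$. Each $c_\tau\circ\psi$ is locally $O(|w^\kappa|)$, so it equals $w^\kappa\tilde c_\tau$ with $\tilde c_\tau$ analytic. The sum in (8) is $e(w)$.

For $k<\kappa_i$, the derivative $\partial_{w_i}^k[F(\psi(w),s)]$ has zero Taylor series at $s=0$ whenever $w_i=0$. By analyticity in $s$, it vanishes on $\{w_i=0\}$ for all real $s$. Hence $F(\psi(w),s)$ is divisible by $w^\kappa$ everywhere. ∎

Return to the map $F$ of Appendix A, and let
$$\mathcal U=\big\{F(\theta,1)/\|F(\theta,1)\|:\ \theta\in\mathcal H\times\mathcal H,\ F(\theta,1)\ne0\big\}.$$
By (5), inequality (2) says exactly that $\int|b(P_t,f)|\,d\mu\ge1/C$ for all $b\in\mathcal U$. We may assume that $\mathcal U$ is nonempty.

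**Proposition 2.** There is a constant $A$ such that $\mathcal U$ is covered by $(A/\eta)^{2p}$ balls of radius $\eta$ for every $\eta\in(0,1]$. Moreover,
$$c_0:=\inf_{b\in\mathcal U}\omega(|b|)>0.$$

*Proof.* Let $\mathcal K$ be the union of the sets $G(W,1)$ from Lemma 3. It is compact. We claim that $\omega(|b|)>0$ on $\mathcal K$.

The scaling identity in (5) holds for $G$ where $w^\kappa\ne0$, and hence everywhere by continuity. Suppose that $\omega(|G(w,1)|)=0$. Lemma 2(b) gives $G(w,s)(\Gamma,u)(0)=0$ for $|s|\le1$ and all continuous $u$ with $|u|<1$. Apply Lemma 1 to each Taylor coefficient in $s$. All $\tilde c_\tau(w)$ vanish, which contradicts (8).

Thus $\omega(|b|)$, and with it $\|b\|$, is bounded away from zero on $\mathcal K$. Finally, $\mathcal U\subset\{\pm b/\|b\|:b\in\mathcal K\}$, and this set is a finite union of Lipschitz images of $W$. ∎

## D Proofs of Theorems 1 and 2

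**Theorem 1.** The maps $b\mapsto\omega_t(|b|)$ and $b\mapsto\omega(|b|)$ are 1-Lipschitz. Apply Lemma 2(a) on a finite net of $\mathcal U$. With probability tending to one,
$$\inf_{b\in\mathcal U}\omega_t(|b|)>c_0/2.$$
This is (2) with $C=2/c_0$. The definition of $c_0$ involves $\mathcal M$ only through $d$.

Almost surely $f_t$ is smooth and $\max|f_t|<1$, so its spectral truncations converge uniformly and are eventually bounded by $R$. For each $b$, the map $u\mapsto b(P_t,u)$ is continuous in the supremum norm. A finite net shows that the strict inequality persists for all sufficiently high truncations. ∎

**Theorem 2.** (a) Under our conditions on $\epsilon$, Theorem 3.3 of Calder and García Trillos (2022) gives, for each smooth $\phi$,
$$\max_i\big|(\mathbf L_N\phi)_i-\mathcal L\phi(x_i)\big|\to0\quad\text{in probability}.$$
Heat matrices are stochastic. For an eigenpair $(\lambda,\phi)$, Duhamel's formula therefore gives
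$$\|S_N\phi-e^{-t\lambda}\phi\|_\infty\le t\,\|\mathbf L_N\phi-\lambda\phi\|_\infty,$$
with norms taken over the nodes. Eigenfunctions span a dense subspace of $C(\mathcal M)$, so $\|S_Nu-P_tu\|_\infty\to0$ in probability for every continuous $u$.

Induction on trees, followed by density, gives $\|b(S_N,\mathbf x)-b(P_t,f)\|_\infty\to0$ in probability for each $b\in\mathcal B$. By the law of large numbers,
$$\frac1N\sum_i|b(S_N,\mathbf x)_i|\to\int|b(P_t,f)|\,d\mu.$$
A finite net makes this uniform on $\mathcal U$, where the limit is at least $1/C$. This proves (a).

(b) Assume that $D=D(\widehat{\mathbf H},\mathbf H^*)>0$. The difference of the two networks is $Db$ for some $b\in\mathcal U$. Write $b_i=b(S_N,\mathbf x)_i$. Optimality of $\widehat{\mathbf H}$ gives $D\sum_ib_i^2\le2\sum_ie_ib_i$. On the event in (a), we have $N^{-1}\sum_ib_i^2\ge(2C)^{-2}$. Hence
$$D\le8C^2\sup_{b\in\mathcal U}\Big|\frac1N\sum_ie_ib_i\Big|.$$
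Given the sample, the process inside the supremum is Gaussian. Its standard deviation is at most $v/\sqrt N$, and that of its increments is at most $v\|b-b'\|/\sqrt N$. Dudley's entropy bound and Proposition 2 bound the expected supremum by $A'v/\sqrt N$. By Gaussian concentration, the supremum exceeds its mean by more than $v\sqrt{2\log(2/\delta)/N}$ with probability at most $\delta/2$. For large $N$, the event in (a) fails with probability at most $\delta/2$. ∎

## E Proofs of Theorems 3 and 4

**Theorem 3.** For a finite set $E$ of trees, let $g_E(t,f)$ be the Gram determinant in $L^2(\mu)$ of the functions $\tau(P_t,f)$, $\tau\in E$. It is polynomial in $f$. It is analytic in $t>0$, since the eigenfunction series of $k_t$ converges locally uniformly for $\operatorname{Re}t>0$.

By Lemmas 1 and 2(b), the matrix $(\omega(\tau\tau'))_{\tau,\tau'\in E}$ is positive definite. By Lemma 2(a), $g_E(t_0,f_E)\ne0$ for some $t_0$ and some continuous $f_E$. By approximation we may take $f_E$ bandlimited. Let $T$ be the union of the zero sets of the functions $g_E(\cdot,f_E)$. There are countably many sets $E$, so $T$ is countable. Fix $t\notin T$.

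(a) The difference of the two networks is an analytic curve $F(s)$ in $\mathcal B$. Its Taylor coefficients at $0$ lie in $\mathcal T$ and vanish on all bandlimited inputs on $\mathcal M$. Since $g_E(t,f_E)\ne0$ for every $E$, they are zero. Hence $F\equiv0$.

(b) Let $E$ consist of the trees in (6) of degree at most $n_0$. Once $\lambda$ exceeds the bandwidth of $f_E$, the polynomial $g_E(t,\cdot)$ is nonzero at almost every $\lambda$-bandlimited $f$. Fix such an $f$, rescaled so that $|f|\le R$.

The functions $\tau(P_t,f)$, $\tau\in E$, are linearly independent. By (8), equivalence of norms in finite dimension, and Taylor's theorem,
$$\|G(w,s)(P_t,f)\|_{L^1}\ge c_1s^{n_0}-c_2s^{n_0+1} \tag{9}$$
for $0<s\le1$, with $c_1>0$, uniformly over the charts and $w\in W$. The right side is positive for small $s$.

For $\theta=\psi(w)$, the mean disagreement on the input $sf$ is $|w^\kappa|$ times the left side of (9). The worst-case disagreement is $|w^\kappa|\,\|G(w,1)\|$. Since $\|G(w,1)\|$ is bounded on $W$, inequality (2) follows. ∎

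**Theorem 4.** On a reversible domain, the law of the branching chain started from $m$ does not depend on which vertex is the root. Unmarked branches integrate out. Hence $\bar\tau=\int\tau\,dm$ depends only on the unrooted subtree spanned by the marks. That subtree is determined by the distances $\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$ between marks (Buneman, 1971). Call two trees equivalent if these distance matrices agree up to relabeling.

We first show that inequivalent trees of degree $n\ge1$ give linearly independent functionals $u\mapsto\int_{\mathbb R^d}\tau(\Gamma,u)\,dz$ on $C_c^\infty(\mathbb R^d)$. After polarization, such a functional is a fixed multiple of the integral of $\prod_i\hat u_i(\xi_i)$ against (4) over $\{\sum_i\xi_i=0\}$. Here $\xi_i\in\mathbb R^d$, and the products in (4) are inner products. A relation among the functionals thus gives a relation among the functions (4) on this subspace. The restricted quadratic form recovers the distance between marks $i$ and $j$: take $\xi_i=-\xi_j$ of unit length and the others zero. So inequivalent trees again contribute disjoint sets of quadratic forms, and independence follows as in Lemma 1.

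Next, transplant $u\in C_c^\infty(\mathbb R^d)$ to the signal $u\circ\chi_t^{-1}$ near a fixed point $x$, extended by zero. Root the tree at a mark, so that the outer integral is over the support of the signal. Then (7) gives
$$t^{-d/2}m_x^{-1}\,\bar\tau(P_t,u\circ\chi_t^{-1})\to\int_{\mathbb R^d}\tau(\Gamma,u)\,dz.$$
For finitely many classes of equal degree, some matrix $(\bar\tau_i(P_t,f_j))_{i,j}$ is therefore invertible at some $t$. We may take the $f_j$ bandlimited. By analyticity, the matrix is invertible outside a discrete set of $t$. Scaling separates different degrees. Hence, outside a countable set of $t$, all classes give linearly independent functionals of bandlimited signals.

Finally, let $\bar{\mathcal B}$ be the Banach space obtained from $\mathcal B$ with the seminorm $\sup|\int b\,dm|$, taken over reversible domains and $|u|\le R$. Apply Lemma 3 to the image of $F$ in $\bar{\mathcal B}$, with the terms of (6) grouped by class. If all grouped coefficients vanish, then $\bar D\equiv0$. Otherwise, choose bandlimited $f_1,\dots,f_n$, bounded by $R$, on which the occurring classes of degree at most $n_0$ have an invertible evaluation matrix. As in (9),
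$$\sum_j|G(w,s)(P_t,f_j)|\ge c_1s^{n_0}-c_2s^{n_0+1}.$$
Since $\bar D=|w^\kappa|\,\|G(w,1)\|$, the signals $sf_j$ work for small $s$. ∎

## F Proof of Theorem 5

Write $P,P'$ for the two heat operators.

**(b) ⇒ (a).** Pullback by $\pi$ preserves eigenfunctions and their eigenvalues. It therefore preserves bandlimited signals and intertwines the heat operators. Thus $\Phi(\mathbf H,P,f\circ\pi)=\Phi(\mathbf H,P',f)\circ\pi$, and surjectivity gives (a).

**(a) ⇒ (b).** Networks respect bounded pointwise limits of inputs. So agreement on bandlimited inputs extends first to continuous inputs and then to Borel inputs bounded by $R$.

*Step 1: comparison of norms.* Let $\mathcal N\subset\mathcal B$ be the set of differences of ReLU networks. Networks can be padded with identity layers and run in parallel. Hence $\mathcal N$ is a vector space containing $1$ and $\mathsf x$ and closed under $\mathsf S$ and $\sigma$. Piecewise linear approximation shows that its closure contains squares, and so products. Thus $\mathcal N$ is dense in $\mathcal B$.

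Let $\|b\|_{\mathcal M}$ denote the supremum of $|b|$ over inputs and points on $\mathcal M$. For $b\in\mathcal N$, the network $\sigma(|b|-\|b\|_{\mathcal M})$ vanishes on $\mathcal M$, and hence on $\mathcal M'$. By density,
$$\|b\|_{\mathcal M'}\le\|b\|_{\mathcal M}\qquad\text{for all }b\in\mathcal B. \tag{10}$$

*Step 2: a weak limit.* Fix a Borel injection $f':\mathcal M'\to[0,1]$ and a point $x'\in\mathcal M'$. Let $(b_k)$ be dense in $\mathcal B$, and put $\beta_k=b_k(P',f')(x')$. Applying (10) to $\sigma(1-\sum_{k\le n}|b_k-\beta_k|)$ yields inputs $f_n$ and points $x_n$ on $\mathcal M$ with
$$b(P,f_n)(x_n)\to b(P',f')(x')\qquad\text{for every }b\in\mathcal B.$$
Pass to a subsequence along which $x_n\to x$ and each $b(P,f_n)$ has a weak-\* limit $\nu(b)\in L^\infty(\mu)$. The map $\nu$ is linear, positive and unital. Since $P$ has a continuous kernel, $(\mathsf Sb)(P,f_n)\to P\nu(b)$ uniformly.

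Given $b$, put $r=\sup|b(P',f')|$ and $b_+=\sigma(|b|-r)$. Then $P\nu(b_+)(x)=(\mathsf Sb_+)(P',f')(x')=0$. Strict positivity of the kernel forces $\nu(b_+)=0$. As $|b|\le r+b_+$, we obtain
$$\|\nu(b)\|_\infty\le\sup|b(P',f')|. \tag{11}$$

*Step 3: the quotient map.* Let $\mathcal A$ be the unital algebra generated by $\mathsf S\mathcal B$. For $b\in\mathcal A$ the convergence defining $\nu(b)$ is uniform. So $\nu:\mathcal A\to C(\mathcal M)$ is multiplicative.

The functions $b(P',f')$, $b\in\mathcal A$, are continuous, and they separate points. Indeed, suppose that $P'(\varphi\circ f')$ takes equal values at $y$ and $y'$ for every continuous $\varphi$. Since $f'$ is a Borel injection, the transition measures from $y$ and $y'$ coincide. All eigenfunctions then agree at the two points, so $y=y'$.

By (11) and the Stone–Weierstrass theorem, $b(P',f')\mapsto\nu(b)$ extends to a unital homomorphism $C(\mathcal M')\to C(\mathcal M)$. It is therefore pullback by a continuous map $\pi:\mathcal M\to\mathcal M'$. The identity $\nu(\mathsf Sb)=P\nu(b)$ becomes
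$$(P'u)\circ\pi=P(u\circ\pi).$$

If $\pi$ were not onto, a nonzero $u\ge0$ vanishing on its image would contradict the positivity of $P'u$. Pullback sends each eigenspace of $\mathcal L'$ into the eigenspace of $\mathcal L$ with the same eigenvalue. Finitely many eigenfunctions embed $\mathcal M'$, so $\pi$ is smooth. Eigenfunction expansions of smooth functions converge in $C^2$, which gives (b). ∎

## G Proof of Proposition 1

**Lower bounds.** Let $z_0>z_1>\cdots$ be the distinct eigenvalues of $P_t$, and put $h(z)=\prod_{j\le K-2}(z-z_j)$. For $\|f\|_{L^2}=1$ we have $\|h(P_t)f\|_{L^2}\le\prod_{j\le K-2}z_j$. Chebyshev's bound for monic polynomials gives $\max_{[0,1]}|h|\ge4^{-K}$. Hence
$$\log C_K\ge\sum_{j\le K-2}\log(1/z_j)-K\log4.$$
Weyl's law gives $\log(1/z_j)\ge cj^{2/d}$. On a round sphere, $\log(1/z_j)\ge cj^2$.

**Upper bounds.** Suppose that $\mathcal L$ has $K$ eigenvalues in $[0,\Lambda]$ with pairwise gaps at least $\gamma$. Their images under $\lambda\mapsto e^{-t\lambda}$ are at least $t\gamma e^{-t\Lambda}$ apart. Let $f$ be the normalized sum of corresponding unit eigenfunctions. Lagrange interpolation gives
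$$C_K\le K^{3/2}\big(e^{t\Lambda}/(t\gamma)\big)^{K-1}.$$

The number of eigenvalues below $\lambda$ is $c\lambda^{d/2}+O(\lambda^{(d-1)/2})$ (Hörmander, 1968). So the sequence $\sqrt{\lambda_i}$ has bounded gaps, and we can take $\gamma=1$ and $\Lambda=O(K^2)$. This gives $\log C_K=O(K^3)$.

Now take a rectangular torus whose eigenvalues are proportional to $\sum_{i=1}^d2^{(i-1)/d}n_i^2$. These numbers are distinct for distinct $n\in\mathbb N^d$, so $K$ of them lie below some $\Lambda=O(K^{2/d})$. A difference of two of them is a nonzero algebraic integer in $\mathbb Q(2^{1/d})$ whose conjugates are $O(\Lambda)$. Its norm has modulus at least one, so $\gamma\ge c\Lambda^{1-d}$. Hence $\log C_K=O(K^{1+2/d})$. ∎
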